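# The Optimal Cost of Correcting SGD Exploration Kernels in Parallel Tempering

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng et al. (2022) proposed to run parallel tempering (PT) with constant-learning-rate stochastic gradient descent (SGD) in place of the hot chains. The stationary densities of these chains are unknown, so the Metropolis swap rule is unavailable and the resulting schemes are biased. We determine the worst-case cost of removing this bias. Under Gaussian noise, we give an exactly invariant scheme that uses plain SGD and only noisy evaluations. Its relaxation time is $O(e^{\Sigma})$, where $\Sigma$ is the dissipation, or log-irreversibility, of an SGD path that changes mode. Our main result is that the exponent is optimal among *all* algorithms. There are smooth two-mode posteriors that SGD samples in polynomial time with bias $b$, while reducing that bias requires $e^{(1-o(1))\Sigma}$ queries, even with exact gradients and perfect samplers for both modes. The obstruction remains exponential in the dimension for isotropic noise, where SGD is the unadjusted Langevin algorithm with a small, stable step size.

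## 1 Introduction

SGD with learning rate $\eta$ follows the recursion

$$\beta_{k+1}=\beta_k-\eta\nabla\widetilde U(\beta_k),\qquad \nabla\widetilde U(\beta)\sim\mathcal N(\nabla U(\beta),M),\tag{1}$$

where $U$ is the energy of the posterior $\pi\propto e^{-U}$ and $M$ is the noise covariance. The recursion resembles Langevin diffusion at the matrix-valued temperature $\eta M/2$. This suggests a ladder of learning rates as a substitute for a ladder of temperatures.

An exact swap between a target particle $\beta$ and an explorer $\beta'$ with stationary density $q$ is accepted with probability

$$1\wedge\frac{\pi(\beta')\,q(\beta)}{\pi(\beta)\,q(\beta')}.\tag{2}$$

For SGD, $q$ cannot be evaluated. The approach therefore depends on the following question. *If SGD moves quickly between the modes, can some swap rule or correction turn it into an accurate sampler, and at what cost?*

We show that a correction always exists (Theorem 1), and that its optimal worst-case cost is exponential in the dissipation, with exponent exactly one (Theorem 2). Fast exploration alone does not make a posterior tractable, even when the nominal temperature is the scalar one (Theorem 3).

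## 2 Preliminaries

**Tempered chains.** With known densities, PT mixes rapidly given local mixing, overlap, persistent mode weights and a rapidly mixing hottest chain (Woodard et al. 2009). Deterministic even-odd (DEO) swaps speed up communication (Syed et al. 2022). Gaussian energy noise is handled by a penalty (Ceperley and Dewing 1999; Deng et al. 2020). All of these results use the ratio in (2).

**Learning-rate ladders.** Motivated by Mandt et al. (2017), Deng et al. (2022) replace (2) by a threshold on noisy energies inside a windowed DEO scheme. They bound the bias in terms of a one-step error, which is not shown to be small. SGD is known to be irreversible in general (Chaudhari and Soatto 2018; Ziyin et al. 2026).

**Deferred tests.** A whole trajectory can be accepted by comparing it with its time reversal (Neal 1996; Crooks 1998; Nilmeier et al. 2011). The stochastic-gradient versions of Zhang et al. (2020) and Garriga-Alonso and Fortuin (2021) inject noise along the trajectory and evaluate the energy exactly.

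**Local information.** Stochastic queries suffice for high-accuracy log-concave sampling (Chen et al. 2026). Mixtures can be sampled from correctly weighted data (Koehler et al. 2025), or from warm starts under conditions on all tilts of the components (Lee and Santana-Gijzen 2025). An SGD explorer guarantees neither.

**Lower bounds.** Importance sampling and Jarzynski averaging have costs exponential in a divergence (Jarzynski 2006; Chatterjee and Diaconis 2018), but these statements concern particular estimators. The oracle bound of Ge et al. (2018) hides a mode, and that of Chatterji et al. (2020) exploits gradient noise. In our instances SGD finds both modes and the gradients are exact. We know of no earlier exponential lower bound under the promise that SGD itself equilibrates quickly.

**Assumptions and notation.** Our algorithm uses the two normality assumptions of Deng et al. (2022), with known parameters and independent calls:

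- **(N1)** $\widetilde U(\beta)\sim\mathcal N(U(\beta),\sigma^2)$.
- **(N2)** $\nabla\widetilde U(\beta)\sim\mathcal N(\nabla U(\beta),M)$ with $M\succ0$.

We write $\mathrm{poly}$ for a quantity bounded by a power of the dimension $d$. All $o(1)$ terms are uniform over the family considered as $d\to\infty$. Distances between laws are in total variation. A law $\mu$ has Poincaré constant $C$ if $\mathrm{Var}_\mu f\le C\,\mathbb E_\mu|\nabla f|^2$ for all smooth $f$.

## 3 Exact exploration with SGD

### 3.1 Excursion scheme

Suppose every DEO swap is forced at the end of a window of size $W$. A particle then spends $W$ steps at each of the rates $\eta^{(1)},\dots,\eta^{(P)},\eta^{(P)},\dots,\eta^{(1)}$. We test it once, on its return. More generally, we allow any schedule $\eta_1,\dots,\eta_T$ with $\eta_k=\eta_{T+1-k}$.

An *excursion* $\omega=(\beta_0,\dots,\beta_{T+1})$ consists of one drift-free step followed by $T$ SGD steps. Put

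$$g_k=\frac{\beta_k-\beta_{k+1}}{\eta_k},\qquad \bar g_k=\frac{\beta_k-\beta_{k-1}}{\eta_k},\qquad \langle u,u'\rangle=u^\top M^{-1}u',\qquad \|u\|^2=\langle u,u\rangle .$$

Let $F$ be the density of $\omega$ when $\beta_0\sim\pi$, and let $\omega^R$ be the reversed path. The *dissipation* $w=\log\big(F(\omega)/F(\omega^R)\big)$ equals

$$w=U(\beta_{T+1})-U(\beta_0)+\frac{\|g_T\|^2-\|\bar g_1\|^2}{2}+\sum_{k=1}^T\Big[\frac{\|\bar g_k\|^2-\|g_k\|^2}{2}+\langle g_k-\bar g_k,\nabla U(\beta_k)\rangle\Big].\tag{3}$$

The drift-free step makes both directions use gradients at the same points. All terms quadratic in $\nabla U$ then cancel. Since (3) is affine in the unknown quantities, its plug-in estimate is exactly Gaussian.

> **Algorithm 1 (corrected SGD excursion $\mathcal K$).**
> 1. Set $\beta_1=\beta_0+\eta_1\xi$ with $\xi\sim\mathcal N(0,M)$.
> 2. For $k=1,\dots,T$, set $\beta_{k+1}=\beta_k-\eta_k\nabla\widetilde U(\beta_k)$.
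> 3. Set $v=2\sigma^2+\sum_k\|g_k-\bar g_k\|^2$ and $J=\lceil v\rceil$.
> 4. Compute $\widehat w$ from (3), replacing each energy and gradient by an average of $J$ fresh calls.
> 5. Return $\beta_{T+1}$ with probability $1\wedge e^{-\widehat w-v/(2J)}$. Otherwise return $\beta_0$.

**Lemma 1.** *Under (N1) and (N2), $\mathcal K$ is $\pi$-reversible for every symmetric schedule, however large its learning rates. It makes $T+(T+2)J$ oracle calls.*

The proof is in section B.1.

### 3.2 Analysis of the spectral gap

Write $\pi=\sum_ip_i\pi_i$ as a finite mixture of modes. A point $\beta$ receives the label $i$ with probability $p_i\pi_i(\beta)/\pi(\beta)$. Let $I$ and $I'$ be the labels of $\beta_0\sim\pi$ and $\beta_{T+1}$. For $\Sigma\ge0$, we call the schedule a **$(\varphi,\Sigma)$-explorer** if

$$\mathbb P(I'\notin S,\ w\le\Sigma\mid I\in S)\ge\varphi\qquad\text{whenever }0<p(S)\le\tfrac12.\tag{4}$$

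For exploitation we take a $\pi$-reversible kernel $\mathcal R$ that mixes within modes: its Dirichlet form satisfies $\mathcal E_{\mathcal R}(f)\ge\lambda\sum_ip_i\mathrm{Var}_{\pi_i}f$ for some $\lambda\in(0,1]$. Drawing a label and resampling from that mode gives $\lambda=1$.

**Theorem 1.** *For a $(\varphi,\Sigma)$-explorer, the kernel $(\mathcal K+\mathcal R)/2$ is $\pi$-reversible and has spectral gap at least $\lambda\varphi^2e^{-\Sigma}/162$.*

The proof is in section B.2. Nothing is assumed about the stationary law of SGD. Table 1 compares the schemes.

**Table 1.** Exploration kernels and their corrections.

| Scheme | Explorer | Energies | Exactly invariant |
|---|---|---|---|
| Deng et al. (2020) | Langevin at a known temperature | noisy | no |
| Deng et al. (2022) | plain SGD | noisy | no |
| Deferred stochastic-gradient tests | dynamics with injected noise | exact | yes |
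| Algorithm 1 | plain SGD | noisy | yes |

## 4 Optimality among all corrections

One might hope that more chains, longer windows or an adaptive swap rule could avoid the factor $e^\Sigma$. To exclude this, we allow arbitrary adaptive randomized algorithms and give them stronger oracles. A *query* returns one of the following:

- the exact energy, its derivatives and the label probabilities at a chosen point;
- an independent exact sample from a chosen mode $\pi_i$.

Such an algorithm can simulate SGD at every learning rate, Langevin updates at every temperature, and the exploitation kernel with $\lambda=1$.

### 4.1 Landscapes with hidden entrances

Fix $b\in(0,\frac12)$. We build two networks of wide tubes along random expander graphs. Every vertex also has a thin exit tube, which ends at a random point near a vertex of the other network. An exit is easy to follow and exponentially hard to find from its far end. This lets a particle change networks without revealing which one is larger.

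**Lemma 2.** *There is a family of pairs of smooth energies $U_\pm$ on $\mathbb R^d$, with laws $\mu_\pm=e^{-U_\pm}/Z_\pm$, such that:*

1. *$U_\pm=|x|^2/2-G_\pm$, where $G_\pm\ge0$ has compact support and derivatives of orders $0$ to $3$ bounded by $\mathrm{poly}$.*
2. *$\mu_\pm$ have Poincaré constant $\mathrm{poly}$.*
3. *$U_\mp-U_\pm\le d\log(ed)+\log2$ with $\mu_\pm$-probability $1-o(1)$.*

**Lemma 3.** *The family carries two priors, under which $Z_+/(Z_++Z_-)$ equals $\frac12+b+o(1)$ and $\frac12-b+o(1)$, respectively. Consider an algorithm that makes at most $(d/5)^d$ requests for values and derivatives of $U_\pm$ or for samples from $\mu_\pm$. Its output laws under the two priors are within $o(1)$.*

The proofs are in sections C.1 and C.2. They use the birthday argument for exploring random graphs (Goldreich and Ron 2002; Childs et al. 2003) and mixture decomposition (Madras and Randall 2002; Ge et al. 2018).

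### 4.2 Analysis of the optimal exponent

We add a *clock* coordinate that selects which of $U_\pm$ is active. Large noise in this coordinate carries SGD from one landscape to the other, much as a hot collective variable does (Maragliano and Vanden-Eijnden 2006).

**Theorem 2.** *Fix $b\in(0,\frac12)$. For all large $d$ there is a family of energies on $\mathbb R^{d+1}$, with common parameters $1/\eta,\tau,T,T'\le\mathrm{poly}$, a common starting set $\mathcal S$, and $M=\frac2\eta\,\mathrm{diag}(I_d,\tau)$, such that:*

1. ***Regularity.*** *Each $U$ has an $L$-Lipschitz gradient with $\eta L\le1/d$, and $\beta\cdot\nabla U(\beta)\ge|\beta|^2/\mathrm{poly}-\mathrm{poly}$. Also $\pi=p_+\pi_++p_-\pi_-$, where $\pi_\pm$ have Poincaré constant $\mathrm{poly}$ and $|p_\pm-\frac12|=b+o(1)$.*
2. ***Fast exploration.*** *We have $\pi(\mathcal S)=1-o(1)$. From every point of $\mathcal S$, the $T$-th SGD iterate is within $o(1)$ of $\bar\pi=\frac12\pi_++\frac12\pi_-$, and hence within $b+o(1)$ of $\pi$.*
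3. ***Dissipation.*** *The constant schedule of length $T'$ is a $(c,\Sigma)$-explorer, where $\Sigma=d\log(ed)+1$ and $c>0$ is absolute. Inequality (4) holds from both modes.*
4. ***Hardness.*** *Every algorithm making at most $(d/5)^d=e^{\Sigma-O(\Sigma/\log\Sigma)}$ queries has error at least $b-o(1)$ on some member of the family.*

**Corollary 1.** *On this family, the number of queries needed for error $b/2$ is $e^{(1+o(1))\Sigma}$, and the scheme of Theorem 1 attains it. No algorithm can replace $e^\Sigma$ in Theorem 1 by $\mathrm{poly}\cdot e^{(1-\epsilon)\Sigma}$ for a fixed $\epsilon>0$.*

The proofs are in sections D.1 and D.2. Below the stated budget, a single SGD chain without swaps is already minimax optimal up to $o(1)$.

### 4.3 Analysis of isotropic noise

When $M=\frac2\eta I$, recursion (1) is the unadjusted Langevin algorithm at temperature one. This is the most favorable case for reading the learning rate as a temperature. However, discretization alone can drive the clock around a ring, in the manner of a Brownian ratchet (Reimann 2002).

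**Theorem 3.** *Fix $b\in(0,\frac12)$. For all large $d$ there is a family of energies on $\mathbb R^{d+2}$ with $M=\frac2\eta I$ and $1/\eta,T\le\mathrm{poly}$ that satisfies the smoothness and dissipativity bounds of Theorem 2, including $\eta L\le1/d$. From every point of a common set of $\pi$-mass $1-o(1)$, the SGD iterate at a uniformly random time in $\{1,\dots,T\}$ is within $b+o(1)$ of $\pi$. Every algorithm making at most $(d/5)^d$ queries has error at least $b-o(1)$ on some member.*

The proof is in section D.3.

### 4.4 Discussions on the source of the difficulty

In both families, the output law $q$ of SGD is within $o(1)$ of $\bar\pi$, and $\pi\le2\bar\pi$. If $q$ could be evaluated, resampling a bounded number of outputs with weights $e^{-U}/q$ would reach any fixed accuracy. The whole difficulty is therefore the missing density in (2). No choice of correction buffer, window size or ladder makes up for it.

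## 5 Conclusion

SGD exploration kernels can be made exact using only noisy evaluations. The optimal worst-case cost of doing so is $e^{(1+o(1))\Sigma}$. A polynomial guarantee for a learning-rate ladder must therefore control dissipation, which (3) allows one to estimate along a run, or use more structure than fast exploration and local mixing.

The algorithm needs Gaussian noise with known $\sigma$ and $M$. The lower bounds are worst-case oracle results and make no claim about particular neural networks. For isotropic noise we prove an exponential cost in $d$, and leave the sharp dependence on $\Sigma$ open.

## A Background

We use the following standard facts.

**(F1)** A density proportional to $e^{-|x-z|^2/(2t^2)}$ times a log-concave function has Poincaré constant $t^2$ (Brascamp and Lieb 1976). A product has the larger of the constants of its factors. Under Poincaré constant $C$, the $\chi^2$ divergence along Langevin diffusion decays at rate $2/C$.

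**(F2)** The 4-regular multigraph generated by two independent uniform permutations of $n$ points has Laplacian gap at least $1/2$ with probability tending to one (Friedman 2008).

**(F3)** Let $\nabla\Phi$ be $L$-Lipschitz on $\mathbb R^D$. Start the Langevin diffusion for $\Phi$ and its Euler scheme $X_k$ with step $h$ from the same law. Up to time $t$, the KL divergence of the scheme's path from the diffusion's path on the grid is at most $CL^2t\,(hD+h^2\sup_k\mathbb E|\nabla\Phi(X_k)|^2)$. This is the Girsanov bound of Dalalyan (2017), which does not need convexity.

**(F4)** A density $\nu$ on the line with median $y_0$ has Poincaré constant at most four times the larger of $\sup_{y<y_0}\nu(-\infty,y]\int_y^{y_0}\nu^{-1}$ and its mirror image (Muckenhoupt 1972).

Parameters below are chosen in a stated order. A $\mathrm{poly}$ factor used to choose a parameter depends only on earlier ones.

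## B Analysis of the excursion scheme

### B.1 Exactness

*Proof of Lemma 1.* Up to a constant depending only on the schedule and $M$,

$$F(\omega)=\pi(\beta_0)\,e^{-\|\bar g_1\|^2/2}\prod_{k=1}^Te^{-\|g_k-\nabla U(\beta_k)\|^2/2}.$$

The schedule is symmetric, so reversal exchanges $g_k$ with $\bar g_{T+1-k}$. This gives (3), and shows that $v$ and $J$ are invariant under reversal.

Given $\omega$, we have $\widehat w=w+sZ$, where $s^2=v/J\le1$ and $Z$ is standard normal. The acceptance probability is $\alpha(w)=\mathbb E[1\wedge e^{-w-sZ-s^2/2}]$. Gaussian tilting gives the identity of Ceperley and Dewing:

$$e^{-w}\alpha(-w)=\mathbb E\big[e^{-sZ-s^2/2}\big(1\wedge e^{-w+sZ+s^2/2}\big)\big]=\alpha(w).$$

Thus $F(\omega)\alpha(w(\omega))$ is invariant under reversal, which proves reversibility. The call count is immediate. ∎

Restricting to $Z\le-\frac12$ also gives $\alpha(w)\ge0.3\,(1\wedge e^{-w})$.

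### B.2 Spectral gap

*Proof of Theorem 1.* Put $N_{ij}=\mathbb P(I=i,I'=j,w\le\Sigma)$, so that $\sum_jN_{ij}\le p_i$. Let $u\ge0$ be supported on labels of total mass at most $\frac12$. Applying (4) to the level sets of $u^2$, and then Cauchy–Schwarz, gives

$$\varphi\sum_ip_iu_i^2\le\sum_{i,j}N_{ij}(u_i^2-u_j^2)_+\le2\Big(\sum_ip_iu_i^2\Big)^{1/2}\Big(\sum_{i,j}N_{ij}(u_i-u_j)^2\Big)^{1/2}.$$

Let $f_i=\mathbb E_{\pi_i}f$ and $V_f=\sum_ip_i\mathrm{Var}_{\pi_i}f$. Apply the inequality to the positive and negative parts of $(f_i)$ about a median. With the lower bound on $\alpha$, this yields

$$\mathrm{Var}_p(f_i)\le\frac4{\varphi^2}\sum_{i,j}N_{ij}(f_i-f_j)^2\le\frac{4e^\Sigma}{0.3\,\varphi^2}\,\mathbb E\big[(f_I-f_{I'})^2;\ \text{accept}\big].$$

Insert $f(\beta_0)$ and $f(\beta_{T+1})$ in the last difference. The accepted path measure is symmetric under reversal, so the expectation is at most $6\mathcal E_{\mathcal K}(f)+6V_f$. Hence

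$$\mathrm{Var}_\pi f=V_f+\mathrm{Var}_p(f_i)\le\frac{81e^\Sigma}{\lambda\varphi^2}\big(\mathcal E_{\mathcal K}(f)+\mathcal E_{\mathcal R}(f)\big).\qquad∎$$

## C Analysis of the landscapes

### C.1 Construction and regularity

Set

$$n=d^{2d},\quad n'=\Big\lceil\tfrac{1+2b}{1-2b}\,n\Big\rceil,\quad R=d^{12},\quad r=d^6,\quad \ell=3Rd^2,\quad m=2R^2,\quad\theta=(ed)^{-d}.$$

The two hypotheses are $(n_+,n_-)=(n',n)$ and $(n_+,n_-)=(n,n')$.

**Graphs.** For each sign $\iota$, draw a multigraph as in (F2) on a set $\mathcal V_\iota$ of size $n_\iota$. Place one root of each graph at the origin. All remaining choices are independent:

- each other vertex $v$ has a position $z_v$, uniform in the ball of radius $R$;
- each $v\in\mathcal V_\iota$ has a uniform target $v^*\in\mathcal V_{-\iota}$;
- each $v$ has an exit point $e_v=z_{v^*}+o_v$, with offset $o_v$ uniform in the ball of radius $\sqrt d$.

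A realization is *good* if both gaps are at least $\frac12$, each vertex is the target of at most $d^2$ vertices, and all pairs of vertices other than the two roots are more than $2r$ apart. This has probability $1-o(1)$, by (F2), a binomial tail bound, and $n^2(2r/R)^d=o(1)$. The family consists of the good realizations. The priors are the two laws conditioned on being good.

**Tubes.** Fix a smooth, nonincreasing, log-concave $\chi$ that equals $1$ on $(-\infty,2]$ and $0$ on $[4,\infty)$. For $t\in[1/d,1]$, define

$$\gamma(x)=e^{-|x|^2/2},\qquad\psi(x)=\gamma(x)\,\chi(|x|^2/d)^m,\qquad\psi_{z,t}(x)=t^{-d}\psi\big((x-z)/t\big).$$

The *bumps* $\psi_{z,t}$ all have the same mass, and their support radius is at most $2t\sqrt d$. The *tube* $(z,t)\to(z',t')$ is the sum of the $\ell+1$ bumps at equally spaced points of that segment.

Let $A_\iota$ be the sum of the tubes $(z_u,1)\to(z_v,1)$ over the edges of graph $\iota$. Let $B_\iota$ be the sum over $v\in\mathcal V_\iota$ of the two exit tubes $(z_v,1)\to(z_v,1/d)\to(e_v,1/d)$. Define

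$$e^{-U_\iota}=\gamma+A_\iota+\theta\,(A_{-\iota}+B_{-\iota}).\tag{5}$$

Counting bumps gives $Z_+/Z_-=(1+o(1))\,n_+/n_-$. It also shows that $\mu_\iota$ is within $O(\theta)$ of the normalized $A_\iota$.

*Proof of Lemma 2.* **Part 1.** Write $e^{-U_\iota}=\gamma+H$. Since $\theta t^{-d}\le1$, the function $H$ is a sum of at most $e^m$ terms $q_i^m$. Each $q_i$ takes values in $[0,1]$, is supported in $\{|x|\le2R\}$, and has derivatives up to order three bounded by $\mathrm{poly}$. For $j\le3$, Hölder's inequality gives

$$|\nabla^jH|\le\mathrm{poly}\sum_iq_i^{m-j}\le\mathrm{poly}\cdot H^{1-j/m}.$$

On that ball $\gamma\ge e^{-m}$, so $|\nabla^jH|/(\gamma+H)\le\mathrm{poly}$. Hence $G_\iota=\log(1+H/\gamma)$ has the stated derivative bounds, and $0\le G_\iota\le3m$.

**Part 2.** Take $\iota=+$. By (F1), normalized bumps have Poincaré constant $1$. Each is within $o(1)$ of $\mathcal N(z,t^2I)$. Consecutive bumps in a tube have parameters within $d^{-2}$, so they are within $o(1)$ of each other.

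If two laws $\nu,\nu'$ are within $\frac12$, integration against $\nu\wedge\nu'$ gives

$$(\mathbb E_\nu f-\mathbb E_{\nu'}f)^2\le4(\mathrm{Var}_\nu f+\mathrm{Var}_{\nu'}f).$$

Write $\mathcal D(h)=\int|\nabla f|^2h\big/\int\psi$. It follows that the means of $f$ under any two bumps of a tube $h$ have squared difference at most $C\ell\,\mathcal D(h)$.

Let $f_v$ be the mean under $\psi_{z_v,1}$, and let $\bar f$ be its average over $\mathcal V_+$. Expansion gives

$$\sum_{v\in\mathcal V_+}(f_v-\bar f)^2\le C\ell\,\mathcal D(A_+).\tag{6}$$

For $v\in\mathcal V_-$, extend its exit by an auxiliary tube $(e_v,1/d)\to(z_{v^*},1)$. Build this tube from $\gamma\,1_{\{|x|^2\le2d\}}$ in place of $\psi$. Its bumps satisfy the same Poincaré and overlap bounds. By convexity they are supported in the ball of radius $\sqrt{2d}$ about $z_{v^*}$. There $\psi_{z_{v^*},1}\ge e^{-d}=\theta d^d$. Thus $\theta$ times each auxiliary bump is at most $\psi_{z_{v^*},1}$, and

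$$\theta(f_v-f_{v^*})^2\le C\ell\theta\,\mathcal D(\text{exit tubes of }v)+C\ell^2\,\mathcal D(\psi_{z_{v^*},1}).$$

Sum over $v$, using the bound $d^2$ on the number of preimages and (6). This gives

$$\theta\sum_{v\in\mathcal V_-}(f_v-\bar f)^2\le\mathrm{poly}\cdot\mathcal D(e^{-U_+}).$$

Every bump in (5) is joined to a vertex through at most two tubes of its own weight, and $\gamma$ overlaps the root bump. Split $\int(f-\bar f)^2e^{-U_+}$ into the variance and squared mean deviation of each term. The bounds above show that the total is at most $\mathrm{poly}\int|\nabla f|^2e^{-U_+}$.

**Part 3.** Everywhere $e^{-U_-}\ge\theta(\gamma+A_+)$. Also $e^{-U_+}\le2(\gamma+A_+)$, except on the set where $\theta(A_-+B_-)>\gamma+A_+$. That set has $\mu_+$-mass $O(\theta)$. Outside it, $U_--U_+\le\log(2/\theta)$. The other sign is symmetric. ∎

### C.2 Indistinguishability

*Proof of Lemma 3.* Let $Q=(d/5)^d$. At a cost of $o(1)$ we use the unconditioned priors. At a further cost of $O(Q\theta)=o(1)$ we answer sample requests from $A_\iota$: choose a uniform vertex, one of its two outgoing permutation edges, a uniform bump of that tube, and a sample from the bump.

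**A local oracle.** This oracle maintains *exposed* vertices, whose positions it has read, and *open* vertices among them. Opening $v$ reads $o_v$ and exposes its four neighbors and $v^*$. The roots are opened first. A sample request exposes and opens the chosen vertex.

A request at a point $x$ opens the nearest exposed vertex, if that vertex lies within $r$ of $x$. The answer is then computed from (5), keeping only $\gamma$, the edge tubes incident to open vertices, and the exit tubes of open vertices. Call all other tubes *unused*.

Reveal the permutations and targets only when they are needed. At the end, open all currently exposed vertices. A *collision* occurs if a newly drawn vertex was already exposed. There are $O(Q)$ draws, each uniform over at least $n-O(Q)$ vertices. So a collision has probability $O(Q^2/n)=o(1)$.

Until a collision, the process can be coupled with one in which every draw creates a new vertex with an independent position. That process does not depend on $(n_+,n_-)$. It remains to show that, along this interaction, the local and true answers agree with probability $1-o(1)$.

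**Unused tubes.** The answers at $x$ can differ only if the closed support of an unused bump contains $x$. Condition on the graphs, the targets, and everything the local oracle has read up to its answer. The unread positions and offsets are still independent and uniform.

Each bump lies within $3\sqrt d$ of a fixed convex combination of the positions of its two end vertices. For an exit tube these vertices are $v$ and $v^*$. If there is no collision, an unused tube has an unexposed end vertex. Choose such a vertex with the largest coefficient, and call that coefficient $\alpha$.

*Case $\alpha\ge r/(4R)$.* The unread position places the bump over $x$ with probability at most

$$\big(3\sqrt d/(\alpha R)\big)^d\le(12\sqrt d/r)^d\le d^{-5d}.$$

Summing over all bumps and requests gives $O(Qn\ell d^{-5d})=o(1)$.

*Case $\alpha<r/(4R)$.* The other end vertex is then exposed. If the bump covers $x$, this vertex is within $r/2+3\sqrt d<r$ of $x$. In a good realization, separation implies that it is open.

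An unused tube with an open end must be the exit tube of an unopened $v$, and the open end must be $v^*$. The bump therefore has radius at most $2/\sqrt d$, and its center contains the unread offset $o_v$ with coefficient at least $\frac12$. It covers $x$ with probability at most $(4/d)^d$.

There are at most two candidates for $v^*$, so there are at most $2d^2(\ell+1)$ such bumps per request. Their total contribution is $\mathrm{poly}\cdot Q(4/d)^d=o(1)$. ∎

## D Analysis of the SGD clocks

### D.1 Coupling a clock to the landscapes

Let $h(\kappa)=\chi(2-2\kappa)^m$. This function is nondecreasing, vanishes for $\kappa\le-1$, and equals $1$ for $\kappa\ge0$. Given a clock variable $y$, an even potential $V$ and a linear function $\kappa=\kappa(y)$, put

$$e^{-U(x,y)}=e^{-V(y)}\big[h(\kappa)e^{-U_+(x)}+h(-\kappa)e^{-U_-(x)}\big].\tag{7}$$

Then $\pi_\pm=\mu_\pm\otimes\nu_\pm$, where $\nu_\pm\propto h(\pm\kappa)e^{-V}$, and $p_\pm=Z_\pm/(Z_++Z_-)$. On *side $\iota$*, defined by $\iota\kappa\ge1$, we have $U=V+U_\iota$.

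**Regularity.** Write $U=V+|x|^2/2-\log S$, where $S=h(\kappa)e^{G_+}+h(-\kappa)e^{G_-}\ge1$. Since $G_\pm\le3m$, each summand is $q^m$ for a function $q(x,\kappa)$ with derivatives bounded by $\mathrm{poly}$. Moreover $q^{m-j}\le S$. Hence the first two derivatives of $\log S$ in $(x,\kappa)$ are bounded by $\mathrm{poly}$.

**Hardness.** In both constructions, $V$ and $\kappa$ are common to the family, and $\nu_\pm$ gives mass $1-o(1)$ to its own side. Each query of section 4 is simulated by one request of Lemma 3.

An algorithm's probability of outputting a point on side $+$ therefore differs by $o(1)$ between the priors. The correct probabilities differ by $2b+o(1)$. Under one prior the average error is at least $b-o(1)$, so the same holds for some member. This proves the hardness claims of Theorems 2 and 3.

**Lemma 4.** *There is $t_0\le\mathrm{poly}$ such that the following holds for all sufficiently small $\eta\le1/\mathrm{poly}$. Fix a clock path $(y_k)$ and $|x_0|\le2R$, and let*

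$$x_{k+1}=x_k-\eta\nabla_xU(x_k,y_k)+\sqrt{2\eta}\,\xi_k$$

*with independent standard Gaussian $\xi_k$. Then $\sup_k\mathbb E|x_k|^4\le\mathrm{poly}$. If the clock is on side $\iota$ during the $n_0=\lceil t_0/\eta\rceil$ steps before $k$, then $x_k$ is within $o(1)$ of $\mu_\iota$.*

*Proof.* The drift is $-x$ plus a convex combination of $\nabla G_\pm$. Hence $x_k$ is a vector of norm at most $2R+\sup|\nabla G_\pm|$ plus a Gaussian with covariance at most $2I$. This gives the moment bound, and $|x_{k-n_0}|\le\mathrm{poly}$ with probability $1-o(1)$.

Start the Langevin diffusion for $U_\iota$ from such a point. By (F3), at a small time $1/\mathrm{poly}$ its law is within $o(1)$ of the Gaussian given by one Euler step. Since $\mu_\iota\ge e^{-\mathrm{poly}}\gamma$, this Gaussian has density at most $e^{\mathrm{poly}}$ relative to $\mu_\iota$. Lemma 2 and (F1) now give $t_0$. A second use of (F3) transfers the conclusion to step size $\eta$. ∎

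### D.2 One noisy coordinate

*Proof of Theorem 2.* Let $V_0$ be smooth and even, with the following shape:

- it equals $\Gamma$ on $[0,1-1/d]$ and is nonincreasing on $[0,1]$;
- it vanishes on $[1,2]$ and is convex on $[1,\infty)$;
- it equals $d^2(s-2)^2$ for $s\ge2+1/d$.

Its second and third derivatives can be bounded by $(1+\Gamma)\,\mathrm{poly}$. In (7), take

$$\kappa=y,\qquad s=y/\Lambda,\qquad\tau=\Lambda^2/\delta,\qquad V(y)=\tau V_0(s).$$

Choose $1/\delta$, $e^\Gamma$, $1/\eta$ and $\Lambda$, in this order, as sufficiently large powers of $d$. In particular, require $\delta e^\Gamma\ge d^2t_0$.

**Regularity.** We have $V''=V_0''/\delta$, so $L$ does not depend on $\eta$ or $\Lambda$. We may thus arrange $\eta L\le1/d$. The quadratic tails give dissipativity.

The law $\nu_+$ is within $o(1)$ of uniform on $[\Lambda,2\Lambda]$. Its density vanishes below $-1$, is nondecreasing up to its median, and has a log-concave right tail of scale $O(\Lambda)$. By (F4), its Poincaré constant is $O(\Lambda^2)$. The same holds for $\nu_-$ by symmetry. Together with (F1), this proves part 1.

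**Decoupling.** Each SGD step lands in $|y|\le1$ with probability at most $(\eta\tau)^{-1/2}$. The horizons below are fixed before $\Lambda$, so with probability $1-o(1)$ no step lands there. Outside this interval, $x$ follows $U_{\mathrm{sign}(s)}$, and $s$ follows the Euler scheme with step $\eta/\delta$ for

$$ds=-V_0'(s)\,du+\sqrt2\,dW_u.\tag{8}$$

By (F3), at a cost of $o(1)$ we may replace the clock by the grid values of (8), independent of the noise in $x$.

Let $\zeta$ be the time at which (8) hits $0$. We use three estimates.

**(a)** For $|s|\le3$,

$$\mathbb E_s\zeta=\int_0^{|s|}e^{V_0(u)}\int_u^\infty e^{-V_0(u')}\,du'\,du\le Ce^\Gamma.$$

**(b)** From $0$, the mean exit time from $(-1,1)$ is $\int_0^1\int_0^ue^{V_0(u)-V_0(u')}du'\,du\le\frac12$. Both exits are equally likely.

**(c)** For $|s|\ge1$, we have $\mathbb P_s(\zeta\le u)\le C(1+u)e^{-\Gamma}$. Indeed, a trial starting at $1$ hits $0$ before $2$ with probability $1/\int_0^2e^{V_0}\le2e^{-\Gamma}$. Successive trials are separated by independent Brownian exits from $(1,2)$ started at $\frac32$. So the expected number of trials begun by time $u$ is at most $C(1+u)$.

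**Fast exploration.** Let $\mathcal S=\{|x|\le2R,\ 1\le|s|\le2\}$. The stationary law of (8) is within $o(1)$ of uniform on $1\le|s|\le2$.

Couple the clock with a stationary copy so that their absolute values stay together after meeting. They have met by the time the larger one hits zero, and from then on we use the same signs. By (a), the clock is within $o(1)$ of stationarity at time $de^\Gamma$.

By (c), with probability $1-o(1)$ it keeps its sign for the next $n_0$ steps. Lemma 4 proves part 2 with $T=\lceil\delta de^\Gamma/\eta\rceil+n_0$.

**A single switch.** Start an excursion from $\pi_+$. The case of $\pi_-$ is symmetric. Replacing the drift-free step by an SGD step changes the path law by $o(1)$.

Choose $c_1>0$ so that the bound in (c) is at most $\frac12$ at $u=2c_1e^\Gamma$. By (a), Markov's inequality and the pigeonhole principle, $\zeta$ lies in some fixed interval $[u_0,u_0+c_1e^\Gamma]$ with probability bounded below, where $u_0=O(e^\Gamma)$. Choose $T'$ so that the excursion ends at clock time $u_0+2c_1e^\Gamma$, rounded down to the grid.

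By (b), with probability at least $\frac12-\frac1d$ the clock reaches $-1$ within time $d$ after $\zeta$. By (c), it then avoids $0$ until the end with probability at least $\frac12$. Also, both endpoints lie in $1\le|s|\le2$ with probability $1-o(1)$, because the uniform law on $[1,2]$ has bounded density relative to stationarity.

Thus, with probability bounded below by an absolute constant, $V$ vanishes at both endpoints and there are $k_1<k_2$ such that

$$s_k>0\ \ (k\le k_1),\qquad s_k<0\ \ (k\ge k_2),\qquad(k_2-k_1)\eta\le d\delta+2\eta.\tag{9}$$

**Dissipation.** For a constant schedule, $\bar g_{k+1}=-g_k$, so the squares in (3) cancel. Write $\iota_k=\mathrm{sign}(s_k)$. On the event above,

$$w=U_-(x_{T'+1})-U_+(x_0)-\sum_{k=1}^{T'}\frac{x_{k+1}-x_{k-1}}2\cdot\nabla U_{\iota_k}(x_k)-\sum_{k=1}^{T'}\frac{s_{k+1}-s_{k-1}}2\,V_0'(s_k).$$

Regroup both sums as trapezoid sums over consecutive pairs. The end terms have expected size $\mathrm{poly}\cdot\sqrt\eta$. For a fixed potential, the trapezoid rule has expected error $\mathrm{poly}\cdot\eta^{3/2}$ per step. A bound on $T'\eta$ was fixed before $\eta$, so these errors sum to $o(1)$.

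The clock sum is therefore $V_0(s_{T'+1})-V_0(s_0)=0$, up to $o(1)$ in probability. The $x$ sum telescopes in the same way on $[0,k_1]$ and on $[k_2,T'+1]$.

Now condition on the clock, which fixes $k_1$ and $k_2$. Between these times, each trapezoid term is a martingale increment of variance $\mathrm{poly}\cdot\eta$ plus a remainder of expected size $\mathrm{poly}\cdot\eta$. These factors depend only on the landscapes. By (9) and the choice of $\delta$, the middle sum is $o(1)$ in probability. So is $U_-(x_{k_2})-U_-(x_{k_1})$. Hence

$$w=U_-(x_{k_1})-U_+(x_{k_1})+o_{\mathbb P}(1).$$

Given the clock, $x_{k_1}$ is within $o(1)$ of $\mu_+$, by (F3) and $x_0\sim\mu_+$. Part 3 of Lemma 2 and $\log2<1$ give $w\le\Sigma$ outside an event of probability $o(1)$. The final label is $-$, which proves part 3. Part 4 was proved in section D.1. ∎

*Proof of Corollary 1.* The lower bound is part 4. For the upper bound, run the lazy version of the kernel of Theorem 1 from $\pi_+\le\pi/p_+$, with $\lambda=1$ and $\sigma\le\mathrm{poly}$. It reaches error $b/4$ in $O_b(e^\Sigma)$ iterations.

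The SGD drift is a stable linear map plus a term bounded by $\mathrm{poly}$. Hence $\mathbb Ev\le\mathrm{poly}$, and each iteration has polynomial expected cost. By Markov's inequality, truncating the total cost at $4/b$ times its expectation bound adds at most $b/4$ to the error. Finally, $\mathrm{poly}=e^{o(\Sigma)}$. ∎

### D.3 Isotropic noise

Let $g(s)=\cos s+\cos2s$. This is the derivative of a periodic potential, so the corresponding diffusion has no net drift. Its discretization does.

**Lemma 5.** *Let $s_{k+1}=s_k-ag(s_k)+\xi_k$ on $\mathbb R/2\pi N\mathbb Z$, with standard Gaussian noise, an integer $N$ and small $a>0$. From any start, and for $k$ uniform on $\{1,\dots,T\}$, the law of $s_k$ is within $O\big(a+N/(a^3T)\big)$ of uniform.*

*Proof.* Lift the chain to $\mathbb R$. Let $\mathsf G$ denote standard Gaussian convolution, so the transition operator is $\mathsf Pf(s)=(\mathsf Gf)(s-ag(s))$. On trigonometric polynomials of mean zero, let $\mathsf K=\mathsf G(I-\mathsf G)^{-1}$. It multiplies frequency $j$ by $k_j=(e^{j^2/2}-1)^{-1}$.

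Set $H=s+af_1+a^2f_2+a^3f_3$, where

$$(I-\mathsf G)f_1=-g,\qquad(I-\mathsf G)f_2=g\,\mathsf Kg'.$$

The second right-hand side is odd, so it has mean zero. By Taylor expansion, the terms of orders $a$ and $a^2$ in $\mathsf PH-H$ vanish. The coefficient of $a^3$ is

$$-\tfrac12g^2\,\mathsf Kg''-g\,\big(\mathsf K(g\,\mathsf Kg')\big)'-(I-\mathsf G)f_3.$$

Choose $f_3$ to make this coefficient equal to its average $v_0$ over a period. Integration by parts shows that $v_0$ is the average of $g\,(\mathsf Kg')\,(g'+\mathsf Kg')$. Therefore

$$v_0=\frac{2k_1(1+k_2)+2k_2(1+k_1)-k_1(1+k_1)}4=\frac1{8\cosh(1/2)}>0.$$

So $\mathsf PH-H\ge v_0a^3/2$ for small $a$, and $H-s$ is bounded.

When a Gaussian step first crosses a level from below, its overshoot has bounded mean and is at most $1$ with probability bounded below. Optional stopping shows that the chain passes the next multiple of $2\pi N$ in expected time $O(N/a^3)$. On the circle it therefore hits $[0,1]$ in expected time $O(N/a^3)$.

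From $[0,1]$, the next step dominates a constant multiple of the uniform law on $[0,1]$. Hence from every start there is a randomized stopping time of mean $O(N/a^3)$ at which the chain has that law. Shifting the time average by this stopping time shows that the law of $s_k$ is within $O(N/(a^3T))$ of any invariant law.

Modulo $2\pi$, the kernel is an $O(a)$ perturbation of the Gaussian walk, which satisfies a Doeblin condition with an absolute constant. Its invariant law is thus within $O(a)$ of uniform. The periodic lift of this law is invariant on the large circle. ∎

*Proof of Theorem 3.* Put $a=d^{-2}$. Choose $1/\eta$ and then an even integer $N$, both polynomial in $d$ and sufficiently large. Let $T=\lceil N^{6/5}\rceil$.

Write the clock as $y=\sqrt{2\eta}\,z\in\mathbb R^2$, so that its SGD step is $z'=z-\frac12\nabla_zU+\xi$. Use the coordinates $s=N\arg z$ and $u=|z|-N$. In (7), take $\kappa=d\cdot z_1/N$ and

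$$V=\tfrac a2u^2+a(2\sin s+\sin2s)\qquad\text{for }|u|\le N/4.$$

Cut off the second term radially between $|u|=N/4$ and $|u|=N/2$. Smooth the first term inside $|z|\le N/2$, keeping it radial and nonincreasing there. Then $V$ is even, $\nabla_z^2V=O(a)$, and the tails are quadratic. Together with section D.1, this gives $\eta L\le1/d$ and dissipativity.

In the coordinates $(s,u)$, the law $\frac12\nu_++\frac12\nu_-$ is within $o(1)$ of $\mathrm{Unif}\otimes\mathcal N(0,1/a)$. The region $|\kappa|<1$ has mass $o(1)$. The starting set is $\{|x|\le2R,\ |u|\le N^{1/20}\}$.

**Comparison with an autonomous clock.** Consider the chain with the same $x$ update and with

$$s'=s-ag(s)+\xi_1,\qquad u'=(1-a/2)u+\xi_2.\tag{10}$$

Suppose $|u|\le N^{1/10}$. Let $\Delta$ be the true step of $z$ in the tangent and normal frame. The force from $\log S$ is $\mathrm{poly}/N$, so the mean of $\Delta$ is $(-ag(s),-au/2)+O(N^{-4/5})$.

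For $|\Delta|\le N^{1/10}$, we have $(s'-s,u'-u)=\Delta+O(N^{-4/5})$, with Jacobian $1+O(N^{-9/10})$. On this region, the log ratio of the two transition densities is $O(N^{-7/10})$. Both kernels give mass $e^{-\Omega(N^{1/5})}$ to its complement. Their squared Hellinger distance is therefore $O(N^{-7/5})$.

Stop both chains when $|u|>N^{1/10}$. Under (10), this occurs before time $T$ with probability $o(1)$. The stopped path laws have Hellinger affinity at least $(1-O(N^{-7/5}))^T=1-o(1)$. Hence the full path laws are within $o(1)$, and it suffices to analyze (10).

**Equilibration.** Let $k$ be uniform on $\{1,\dots,T\}$. By Lemma 5, $s_k$ is within $o(1)$ of uniform. The independent autoregression $u$ has stationary variance $(1+O(a))/a$, and reaches that law up to $o(1)$ in $O(a^{-1}\log N)=o(T)$ steps. Thus the clock at time $k$ is within $o(1)$ of $\frac12\nu_++\frac12\nu_-$.

The number $n_0$ was fixed before $N$. So with probability $1-o(1)$ we have $k>n_0$ and $|\cos(s_k/N)|\ge3/d$, and $s$ moved less than $N/d$ during the preceding $n_0$ steps. The clock then stayed on one side throughout those steps.

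Conditioning on the clock and applying Lemma 4 shows that $(x_k,y_k)$ is within $o(1)$ of $\bar\pi$, and hence within $b+o(1)$ of $\pi$. Hardness was proved in section D.1. ∎
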